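# A SHORT PROOF OF A CONVEXITY CONDITION FOR PRODUCTS OF POSITIVE DEFINITE QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Sinnamon [SIAM J. Matrix Anal. Appl., 32 (2011), pp. 457-462] gave a condition on relative condition numbers that is sufficient for a product of $m$ positive definite quadratic forms to be convex, and necessary when $m=2$. We give a short, self-contained proof of their theorem. It uses one $2\times2$ determinant and the fact that finitely many pairwise intersecting intervals have a common point. The same argument proves more: for any number of factors, the product is convex if all the relative condition numbers are at most $17+12\sqrt2$. This constant is best possible for every even $m$, in every dimension $n\ge2$.

**Key words.** Convexity, quadratic form, positive definite matrix, condition number.

**AMS subject classifications.** 90C25, 26B25, 15A63, 15A12

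## 1. Introduction

The Legendre-Fenchel conjugate of a positive definite quadratic form is again such a form. Hiriart-Urruty [1] asked for the conjugate of a product of two of them, and Zhao [5] found a formula for any finite product that is convex. This makes it useful to know when such a product is convex.

Let $m\ge2$ and let $A_1,\dots,A_m$ be real symmetric positive definite $n\times n$ matrices. Put

$$q_i(y)=\tfrac12\,y^TA_iy,\qquad f=q_1\cdots q_m,\qquad \kappa_{i,j}=\kappa(A_i^{-1/2}A_jA_i^{-1/2}),$$

where $\kappa(\cdot)$ is the largest eigenvalue divided by the smallest. By Rayleigh's principle, $\kappa_{i,j}$ is the maximum of $q_j/q_i$ on $\mathbf R^n\setminus\{0\}$ divided by its minimum.

For $x,y\in\mathbf R^n$ with $y\ne0$, define

$$b_i=\frac{x^TA_iy}{y^TA_iy},\qquad r_i=\left(\frac{x^TA_ix}{y^TA_iy}-b_i^2\right)^{1/2},\qquad S=\sum_{i=1}^m b_i .$$

By the Cauchy-Schwarz inequality $r_i$ is real, and it vanishes exactly when $x$ is a multiple of $y$. None of $b_i$, $r_i$, $\kappa_{i,j}$ changes when the matrices are multiplied by positive constants.

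The coefficient of $t^2$ in

$$\frac{f(y+tx)}{f(y)}=\prod_{i=1}^m\bigl(1+2b_it+(b_i^2+r_i^2)t^2\bigr)$$

is $\sum_i(b_i^2+r_i^2)+4\sum_{i<j}b_ib_j$. Hence

$$H:=\frac{x^T\nabla^2f(y)\,x}{2f(y)}=2S^2+\sum_{i=1}^m(r_i^2-b_i^2). \tag{1.1}$$

Since $\nabla^2f(0)=0$, the function $f$ is convex if and only if $H\ge0$ for all $x$ and all $y\neq0$.

Zhao's criterion for convexity, quoted here only for comparison, is the following.

**Proposition 1.1.** [5] *If $\kappa_{i,j}\le(\sqrt{4m-2}+2)/(\sqrt{4m-2}-2)$ for all $i\ne j$, then $f$ is convex.*

Lin and Sinnamon improved it in [2, Theorem 2.3]. Their result is the one we reprove in Section 2.

**Theorem 1.2.** [2] *If*

$$\sum_{j=1}^m\left(\frac{\sqrt{\kappa_{i,j}}-1}{\sqrt{\kappa_{i,j}}+1}\right)^2\le\frac12\qquad\text{for } i=1,\dots,m, \tag{1.2}$$

*then $f$ is convex. When $m=2$, convexity of $f$ implies (1.2).*

We know of two earlier proofs. Both establish a sharp lower bound for each cross term $b_ib_j$ and then add these bounds.

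In [2], the bound rests on a polynomial inequality in two variables and a parameter, verified by a sum-of-squares identity. A separate argument, which splits the coordinates into two groups by sign, reduces dimension $n$ to dimension two.

In [3, Lemma 3.6], the same authors derive the bound from their sharp form of the generalized Wielandt inequality. That route first compares the tangents of half-angles in two inner products. It then optimizes to bound a difference of cosines, deduces a bound for a product of cosines, and applies the AM-GM inequality.

Our proof needs neither the bound on cross terms nor a Wielandt inequality. The sum and product of the roots of one quadratic show that the intervals $[b_i-r_i,\,b_i+r_i]$ meet in pairs. Any common point of these intervals then bounds $H$ below by a sum of squares.

*Remark.* The argument uses only that each single term in (1.2) is at most $1/2$, that is, $\kappa_{i,j}\le17+12\sqrt2$; see Theorem 2.2. The uniform bounds on $\kappa_{i,j}$ supplied by Proposition 1.1 and Theorem 1.2 tend to $1$ as $m\to\infty$, whereas this one does not depend on $m$. We have not found this strengthening, or the following consequence, in the literature.

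**Corollary 1.3.** *If $q_iq_j$ is convex for all $i\ne j$, then $q_1\cdots q_m$ is convex.*

*Proof.* The necessity part of Theorem 2.2, applied to each pair, gives $\kappa_{i,j}\le17+12\sqrt2$. Now apply the sufficiency part to all $m$ forms. ∎

## 2. Main Results

The only estimate we need is the following.

**Lemma 2.1.** *For all $x$, all $y\ne0$, and all $i,j$,*

$$(b_i-b_j)^2+r_i^2+r_j^2\le\left(\sqrt{\kappa_{i,j}}+\frac1{\sqrt{\kappa_{i,j}}}\right)r_ir_j .$$

*Proof.* If $x$ is a multiple of $y$, both sides are zero. Otherwise $r_i,r_j>0$. Scale the matrices so that $y^TA_iy=y^TA_jy=1$. The Gram matrix of $x,y$ with respect to $A_i$ is then

$$G_i=\begin{pmatrix}b_i^2+r_i^2&b_i\\ b_i&1\end{pmatrix},$$

and similarly for $G_j$. Thus

$$\det(G_j-\lambda G_i)=r_i^2\lambda^2-\bigl((b_i-b_j)^2+r_i^2+r_j^2\bigr)\lambda+r_j^2 .$$

The roots $\lambda_1\ge\lambda_2>0$ are the eigenvalues of $G_i^{-1/2}G_jG_i^{-1/2}$. They are therefore the extreme values of $q_j/q_i$ on the plane spanned by $x$ and $y$, so $1\le\lambda_1/\lambda_2\le\kappa_{i,j}$. Dividing the sum of the roots by the square root of their product gives

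$$\frac{(b_i-b_j)^2+r_i^2+r_j^2}{r_ir_j}=\sqrt{\frac{\lambda_1}{\lambda_2}}+\sqrt{\frac{\lambda_2}{\lambda_1}}. \tag{2.1}$$

The lemma follows because $t+1/t$ is increasing for $t\ge1$. ∎

For $\kappa\ge1$, clearing denominators shows that

$$\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2\le\frac12\iff\sqrt\kappa+\frac1{\sqrt\kappa}\le6\iff\kappa\le17+12\sqrt2 . \tag{2.2}$$

**Theorem 2.2.** *If $\kappa_{i,j}\le17+12\sqrt2$ for all $i,j$, then $f$ is convex. When $m=2$, the converse holds as well.*

*Proof.* Fix $x$ and $y\neq0$. By Lemma 2.1 and (2.2),

$$(b_i-b_j)^2\le6r_ir_j-r_i^2-r_j^2=(r_i+r_j)^2-2(r_i-r_j)^2\le(r_i+r_j)^2 .$$

Hence $b_j-r_j\le b_i+r_i$ for all $i,j$, so $c=\max_j(b_j-r_j)$ lies in every interval $[b_i-r_i,\,b_i+r_i]$. Substituting $r_i^2\ge(c-b_i)^2$ in (1.1) gives

$$H\ge2S^2-2cS+mc^2=S^2+(S-c)^2+(m-1)c^2\ge0 .$$

So $f$ is convex.

For the converse, let $m=2$ and $k=\sqrt{\kappa_{1,2}}$. We may assume $k>1$. Scale $A_2$ so that the extreme eigenvalues of $A_1^{-1/2}A_2A_1^{-1/2}$ are $1$ and $k^2$. Applying $A_1^{-1/2}$ to corresponding orthonormal eigenvectors gives vectors $u,v$ with

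$$2q_1(su+tv)=s^2+t^2,\qquad 2q_2(su+tv)=s^2+k^2t^2 .$$

Take $x=\sqrt k\,u+v$ and $y=\sqrt k\,u-v$. Then $b_1=-b_2=(k-1)/(k+1)$ and $b_i^2+r_i^2=1$ for $i=1,2$, so

$$H=2-4\left(\frac{k-1}{k+1}\right)^2 .$$

If $f$ is convex this is non-negative, and (2.2) gives $\kappa_{1,2}\le17+12\sqrt2$. ∎

*Proof of Theorem 1.2.* If (1.2) holds, each of its terms is at most $1/2$, so $f$ is convex by (2.2) and Theorem 2.2. When $m=2$, we have $\kappa_{1,1}=\kappa_{2,2}=1$ and $\kappa_{1,2}=\kappa_{2,1}$. Then (2.2) shows that (1.2) is equivalent to $\kappa_{1,2}\le17+12\sqrt2$, which is necessary by Theorem 2.2. ∎

*Remark.* Several ingredients above are borrowed or classical.

- Formula (1.1) is the Hessian criterion of [2, 5] in different variables.
- Restriction to the plane spanned by $x$ and $y$ also appears in [3].
- The test vectors in the converse are, up to scaling, the extremal vectors of [2, Lemma 2.2].
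- Identity (2.1) is the classical formula for the distance $\frac12\log(\lambda_1/\lambda_2)$ between the points $(b_i,r_i)$ and $(b_j,r_j)$ of the hyperbolic upper half-plane.
- The existence of $c$ is the one-dimensional case of Helly's theorem.

The contribution here is to combine the last two with (1.1).

*Remark.* For even $m$ and $n\ge2$, the constant in Theorem 2.2 cannot be increased. Take $m/2$ copies of each of two matrices with relative condition number $k^2>17+12\sqrt2$. The vectors used in the converse give $S=0$ and $H=m\bigl(1-2(k-1)^2/(k+1)^2\bigr)<0$. We do not claim optimality for odd $m$.

*Example.* As in [2], let $m=3$, $A_1=A_2=I_2$ and $A_3=\operatorname{diag}(d,1)$ with $d\ge1$. This product belongs to a family of binary forms whose convexity is studied by Reznick [4, Section 4]. Condition (1.2) holds only for $d\le9$, while Theorem 2.2 covers all $d\le17+12\sqrt2\approx33.97$.

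Even the larger range is not necessary for convexity. Here $b_1=b_2$ and $r_1=r_2$, so (1.1) and Lemma 2.1 give

$$3H=5S^2+6r_1^2+3r_3^2-2(b_1-b_3)^2\ge8r_1^2+5r_3^2-2\left(\sqrt d+\frac1{\sqrt d}\right)r_1r_3 .$$

The right side is non-negative when $\sqrt d+1/\sqrt d\le\sqrt{40}$. So $f$ is convex for $d\le19+6\sqrt{10}\approx37.97$.
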